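# Generalizing Monotone Hypotheses beyond Product Distributions: Weak Dependence Raises the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Huang, Tang, and Zhang (COLT 2021) learn every strongly monotone problem on $n$ independent coordinates from $\tilde O(n/\epsilon^2)$ samples, whatever the supports. They ask whether their theory extends to structured correlated distributions. This paper shows how far that bound extends to Markov random fields whose interactions involve at most $d$ coordinates and have sufficiently small positive constant strength, with constant degree $\Delta\ge2$. Strong monotonicity is required here over all distributions, including correlated ones.

1. For $d\ge3$, the worst-case sample complexity is $\tilde\Theta\big((n/\epsilon^2)^{(d+1)/2}\big)$.
2. For $d=2$, $\tilde O\big((n/\epsilon^2)^2\big)$ samples suffice, and $\Omega\big((n/\epsilon^2)^{2-1/(2\Delta-1)}\big)$ are necessary even on forests.

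In particular, weakly dependent Markov chains with memory $\ell\ge2$ have exponent exactly $1+\ell/2$, and ordinary Markov chains have exponent at least $5/3$. The lower bounds hold at every positive constant strength. The upper bounds are information-theoretic and assume nothing about support size or smoothness.

## 1 Introduction

> *Everything is related to everything else, but near things are more related than distant things.* — Tobler (1970)

A learner can generalize because its hypotheses are simple or because its data are simple. Independence is the cleanest way for data to be simple, but it rarely holds exactly. Demands on consecutive days, or capacities of adjacent links, are better described by weak local interactions. It is therefore important to know which guarantees for independent data survive such interactions.

### 1.1 Generalization from Independence and Monotonicity

Guo, Huang, Tang, and Zhang [1] prove two bounds for product distributions, neither involving the complexity of the hypothesis class. If each coordinate takes $k$ values, $\tilde O(nk/\epsilon^2)$ samples suffice for any problem. If the problem is strongly monotone, a notion originating in auction theory [2, 3], then $\tilde O(n/\epsilon^2)$ samples suffice for arbitrary real-valued coordinates.

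The first bound is known to tolerate structured dependence. The second is the one that handles continuous data, and it is the subject of this paper.

> *Does monotonicity still remove the support size when the coordinates interact weakly, and at what cost?*

### 1.2 Our Contributions: the Price of Weak Dependence

**Previous Works.** Markov random fields are a standard model of dependence in mechanism design [4, 5]. Brustle, Cai, and Daskalakis [4], the closest work on this question, learn them from polynomially many samples when the alphabet is small or the potentials are Lipschitz. For sparse Ising models [6] and trees over a fixed alphabet [7], the sample complexity stays nearly linear in $n$. Nonparametric rates are known under smoothness assumptions [8].

Holzman, Moran, and Shlimovich [9] characterize uniform estimability under absolute continuity with respect to the product of the marginals. In our setting that density ratio can be exponential in $n$. To our knowledge, neither a superlinear lower bound for monotone problems on these fields nor a polynomial upper bound free of support size and smoothness was known.

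**Our Results.** The first result is that the linear bound fails, however small the constant interaction strength.

**Informal Theorem.** *Some classes of monotone hypotheses need $\Omega((n/\epsilon^2)^{(d+1)/2})$ samples on fields of order $d$ and degree two. On forests of constant degree $\Delta\ge2$, some need $\Omega((n/\epsilon^2)^{2-1/(2\Delta-1)})$.*

The construction uses the low-order digits of a coordinate as a hidden variable. These digits almost never repeat in the sample, so the learner cannot interpret them. They nonetheless let overlapping interactions imitate a larger one. We use the larger interaction to place unknown signs on an antichain, where monotonicity imposes no constraint.

The second result is that monotonicity still removes the support size.

**Informal Theorem.** *On fields of order $d$, degree $\Delta$, and strength at most $c_d/\Delta^3$, $\tilde O((n/\epsilon^2)^{\max\{2,(d+1)/2\}})$ samples suffice for every problem that is strongly monotone over all distributions.*

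The proof expands the distribution into cumulants. Each cumulant, averaged over any grid, is a small multiple of a mixture of simple functions, which allows it to be estimated in $L_4$. Monotone functions are well approximated on grids in the dual norm $L_{4/3}$. A random perturbation argument then adds up the local errors at a cost of only $\sqrt n$.

| Data | Lower exponent | Upper exponent |
|---|---|---|
| Independent coordinates [1] | $1$ | $1$ |
| Markov chains with memory $1$ | $5/3$ | $2$ |
| Pairwise fields of degree $\Delta\ge2$ | $2-\frac1{2\Delta-1}$ | $2$ |
| Markov chains with memory $\ell\ge2$ | $1+\ell/2$ | $1+\ell/2$ |
| Fields of order $d\ge3$, degree $\Delta\ge2$ | $(d+1)/2$ | $(d+1)/2$ |

*Table 1: Exponents of $n/\epsilon^2$ at sufficiently small positive constant strength, ignoring logarithms. All rows but the first are proved here.*

## 2 Preliminaries

### 2.1 Model

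A *problem* is a class $\mathcal H$ of Borel functions $h:\mathbb R^n\to[0,1]$. Write $h(D)=\mathbb E_{x\sim D}h(x)$ and $\mathrm{Opt}(D)=\sup_{h\in\mathcal H}h(D)$. Given i.i.d. samples from $D$, a learner must return $h\in\mathcal H$ with $h(D)\ge\mathrm{Opt}(D)-\epsilon$, with probability at least $1-\delta$. We assume $\epsilon\le1$ and $\delta\le1/3$. Lower bounds use $\delta=1/3$.

A *monotone function* is a universally measurable function into $[0,1]$ that is nondecreasing in each coordinate. A distribution $D'$ *dominates* $D$ if they can be coupled so that $x'\ge x$ coordinatewise.

**Definition 1.** A problem is *strongly monotone* if every distribution $D$ on $\mathbb R^n$ has an optimal hypothesis $h_D$ with $h_D(D')\ge\mathrm{Opt}(D)$ for all $D'$ dominating $D$.

This is the definition of [1] without the restriction to product distributions. A finite class of monotone hypotheses satisfies both versions.

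**Definition 2.** A *field* is a distribution with density proportional to $\exp(\sum_{e\in E}\psi_e(x_e))$ with respect to some product distribution $\nu_1\times\dots\times\nu_n$. It has *order* $d$ if every hyperedge $e\subseteq[n]$ has size at most $d$. It has *degree* $\Delta$ if every coordinate lies in at most $\Delta$ hyperedges. It has *strength* $\beta$ if $|\psi_e|\le\beta$ for all $e$.

The $\nu_i$ and the measurable functions $\psi_e$ are otherwise arbitrary. Given all other coordinates, $x_i$ has a $\nu_i$-density in $[\exp(-2\Delta\beta),\exp(2\Delta\beta)]$. By averaging, the same holds given any subset of them.

### 2.2 Examples

**Markov Chains.** In a chain with *memory* $\ell$ and strength $\beta$, the law of $x_i$ given the past depends only on the last $\ell$ coordinates. It has density in $[\exp(-\beta),\exp(\beta)]$ with respect to a fixed $\nu_i$. Such a chain is a field of order and degree $\ell+1$ and strength $\beta$. Conversely, a field of degree two and strength $\beta/4$ whose hyperedges are intervals of length at most $\ell+1$ is such a chain.

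**Monotone Problems.** One example is designing a network to maximize the probability that its random capacities support a given flow. Another is maximizing normalized revenue over multi-item mechanisms with monotone payments [10]. In contrast, the auction, prophet, and Pandora problems of [1] are shown to be strongly monotone only among product distributions, and we claim no upper bound for them.

### 2.3 From Strong Monotonicity to Monotone Functions

**Lemma 1.** *Suppose we have estimates of $g(D)$ within $\epsilon$, simultaneously for all monotone $g$. Then we can find a $3\epsilon$-optimal hypothesis in any strongly monotone problem, and in any class of monotone hypotheses.*

*Proof.* The second case is immediate. For the first, let $\underline h(x)=\inf_{x'\ge x}h(x')$. By measurable selection [11, Propositions 7.47 and 7.50], $\underline h$ is universally measurable, and for each $\zeta>0$ there is a universally measurable map $x\mapsto x'\ge x$ with $h(x')\le\underline h(x)+\zeta$.

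The image of $D$ under this map dominates $D$. Taking $h=h_D$ and letting $\zeta\to0$ gives $\underline{h_D}(D)\ge\mathrm{Opt}(D)$. Each $\underline h$ is monotone and at most $h$. It therefore suffices to return an $h$ that maximizes the estimate of $\underline h(D)$ up to $\epsilon$. ∎

## 3 Lower Bounds

### 3.1 General Sample Complexity Lower Bound

A *$(d,r)$-gadget* has one hyperedge of size $d$, called the core, and $r$ leaves. Each leaf is joined by an edge to one core vertex, with the leaves spread evenly. Its degree is $1+\lceil r/d\rceil$.

**Theorem 1.** *For all integers $d\ge2$ and $r\ge1$ there are $c,C>0$ such that the following holds. Let $n\ge d+r$, $\epsilon\le1/100$, $0<\beta\le1$, and $\beta^2(n/\epsilon^2)^{1/(r+1)}\ge C$. Then some finite class of monotone hypotheses requires*
$$c\,\beta^{2(d+r-2)}\Big(\frac n{\epsilon^2}\Big)^{2+\frac{d-3}{r+1}}$$
*samples on fields of strength $\beta$ whose hypergraph is a known disjoint union of $(d,r)$-gadgets.*

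### 3.2 Proof of Theorem 1

Let $q=d+r$ and use $b=\lfloor n/q\rfloor$ gadgets. Leftover coordinates are constant. Set
$$\eta=\frac\beta2,\qquad \mu=\frac{100\epsilon}{\sqrt b}\le\frac1{\sqrt b},\qquad m=\Big\lfloor\eta^2\big(3^{r+2}q^2\mu^2\big)^{-1/(r+1)}\Big\rfloor .$$
For large $C$, we have $m\ge2$ and $m=\Theta(\beta^2(n/\epsilon^2)^{1/(r+1)})$.

**Coarse Instances.** Take a largest level set $\{y\in[m]^q:\sum_iy_i=L\}$. It has at least $\max\{2,m^{q-1}/q\}$ points, so it contains $J\ge m^{q-1}/(3q)$ disjoint ordered pairs. Put $a=\mu m^q/J$. By the choice of $m$,
$$a\le3qm\mu\le\eta^{r+1}3^{-r/2}m^{-(r-1)/2}\le\tfrac14. \tag{1}$$

For $\sigma\in\{\pm1\}^J$, let $s_\sigma$ equal $\sigma_j$ on the first point of pair $j$, $-\sigma_j$ on the second, and zero elsewhere. Then
$$p_\sigma(y)=m^{-q}\big(1+a\,s_\sigma(y)\big)$$
is a distribution on $[m]^q$. A *coarse instance* is a product $D_{\boldsymbol\sigma}=p_{\sigma^1}\times\dots\times p_{\sigma^b}$.

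**Hypotheses.** For $\tau\in\{\pm1\}^J$, let $g_\tau(y)=1$ if $\sum_iy_i>L$ or $s_\tau(y)=1$, and let $g_\tau(y)=0$ otherwise. This function is monotone, because increasing any point of the level set makes its sum exceed $L$. Its mean $\bar p$ under the uniform distribution does not depend on $\tau$.

Let $f(t)$ be $\frac12+\frac{t-b\bar p}{10\sqrt b}$ truncated to $[0,1]$, and define
$$h_{\boldsymbol\tau}(y^1,\dots,y^b)=f\Big(\sum_{i=1}^bg_{\tau^i}(y^i)\Big).$$
Extend $h_{\boldsymbol\tau}$ to $\mathbb R^n$ by rounding coordinates down and truncating them to $[m]$. These monotone functions form our class.

Coarse instances have interactions of order $q$. The next lemma, proved in Section 3.3, says that the gadgets can imitate them.

**Lemma 2.** *If an $N$-sample learner for this class succeeds with probability $2/3$ on every field in Theorem 1, then some $N$-sample learner succeeds with probability $0.65$ on every coarse instance.*

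We next relate the loss to the number of incorrect signs.

**Lemma 3.** *If $\boldsymbol\sigma$ and $\boldsymbol\tau$ differ in at least $bJ/10$ positions, then $h_{\boldsymbol\tau}(D_{\boldsymbol\sigma})<\mathrm{Opt}(D_{\boldsymbol\sigma})-\epsilon$.*

*Proof.* The variables $g_{\tau^i}(y^i)$ are independent Bernoulli variables with means within $\mu$ of $\bar p$. For any such means, the derivative of the expected reward in the $i$-th mean is $\mathbb E[f(S+1)-f(S)]$, where $S$ is the sum of the other variables.

We have $|\mathbb ES-b\bar p|\le2\sqrt b$ and $\operatorname{Var}S\le b/4$. By Chebyshev's inequality, with probability at least $3/4$ both $S$ and $S+1$ lie within $4\sqrt b$ of $b\bar p$, where $f$ is linear. The derivative is therefore at least $1/(14\sqrt b)$.

Correcting one sign raises one mean by $2a/m^q=2\mu/J$. Hence
$$h_{\boldsymbol\sigma}(D_{\boldsymbol\sigma})-h_{\boldsymbol\tau}(D_{\boldsymbol\sigma})\ge\frac{bJ}{10}\cdot\frac{2\mu}J\cdot\frac1{14\sqrt b}=\frac{\mu\sqrt b}{70}>\epsilon.\qquad∎$$

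We finish with Assouad's argument. Two coarse instances that differ in one sign have KL divergence
$$\frac{2a}{m^q}\ln\frac{1+a}{1-a}\le\frac{5a^2}{m^q}.$$
If $N\le m^q/(250a^2)$, Pinsker's inequality bounds the total variation distance between their $N$-sample laws by $0.1$. For uniformly random $\boldsymbol\sigma$, any learner then gets each sign wrong with probability at least $0.45$. It gets at least a tenth of them wrong with probability at least $0.35/0.9>0.38$.

By Lemmas 2 and 3, no learner for the fields succeeds with so few samples. Finally, (1) gives
$$\frac{m^q}{250a^2}\ge\frac{m^{q-2}}{2250\,q^2\mu^2},$$
which is the stated bound. ∎

### 3.3 Hiding an Interaction in Low-order Digits: Proof of Lemma 2

We need bounded functions with prescribed Fourier coefficients. The duality argument below is classical for lacunary series [12].

**Lemma 4.** *Let $z^1,\dots,z^r$ be independent and uniform in $\{\pm1\}^m$. For any $t\in\mathbb R^{[m]^r}$ with $\|t\|_2\le3^{-r/2}$, there is a function $G(z)\in[-1,1]$, odd in each $z^j$, such that $\mathbb E[G(z)\prod_jz^j(y_j)]=t_y$ for all $y$.*

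*Proof.* Consider a form $F=\sum_yw_y\prod_jz^j(y_j)$, so that $\|F\|_2=\|w\|_2$. Write $F=\sum_iz^1(i)F_i$. Then
$$\mathbb EF^4\le3\,\mathbb E\Big(\sum_iF_i^2\Big)^2\le3\Big(\sum_i\|F_i\|_4^2\Big)^2 .$$
Induction on $r$ gives $\mathbb EF^4\le3^r\|w\|_2^4$. By Hölder's inequality, $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge3^{-r/2}\|w\|_2$.

Thus $F\mapsto\langle w,t\rangle$ has norm at most one on this subspace of $L_1$. By Hahn–Banach, it is represented by some $G$ with $|G|\le1$. Taking the odd part in each $z^j$ preserves the bound and the prescribed coefficients. ∎

*Proof of Lemma 2.* Consider one gadget with signs $\sigma$. Write $y=(y^{\rm c},y_1,\dots,y_r)$ for its core and leaf values. For fixed $y^{\rm c}$, at most $m^{r-1}$ leaf vectors put $y$ in the level set. By (1), Lemma 4 applies to $t=a\eta^{-(r+1)}s_\sigma(y^{\rm c},\cdot)$ and gives a function $G_{y^{\rm c}}$.

Draw $(y,z)$ with the following density relative to the uniform distribution:
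$$\big(1+\eta G_{y^{\rm c}}(z)\big)\prod_{j=1}^r\big(1+\eta z^j(y_j)\big). \tag{2}$$
Expand (2) and average over $z$. By oddness, the only surviving terms are the constant and the term containing $G$ and all $r$ leaves. Their sum is $1+as_\sigma(y)$. So (2) is a probability density, and $y\sim p_\sigma$.

Next we store $z^j$ in the core vertex adjacent to leaf $j$. Let $z_i\in\Omega_i$ be the tuple stored at core vertex $i$, and let $R=100nN^2$. For each $i$ and $v\in[m]$, fix a bijection $\pi_{i,v}$ from $\Omega_i\times[R]$ onto a fixed set of $|\Omega_i|R$ points in $[0,1)$. Draw independent uniform indices $\omega_i\in[R]$. Put
$$x_i=y_i+\pi_{i,y_i}(z_i,\omega_i)$$
at core vertices, and $x_j=y_j$ at leaves.

Since $x_i$ determines $(y_i,z_i)$, each factor of (2) depends on one hyperedge. Thus $x$ is a field on the gadget, of strength at most $-\ln(1-\eta)\le\beta$. Doing this independently in all gadgets gives a field on which each hypothesis has the same value as on $D_{\boldsymbol\sigma}$.

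Now choose all bijections independently and uniformly, and draw $N$ samples. With probability at least $0.99$, no core vertex repeats an index $\omega_i$. This event is independent of the $(y,z)$ values and of the bijections. Conditioned on it and on the $y$ values, the samples with $y_i=v$ receive uniformly random distinct fractional parts, independently over $(i,v)$.

A learner holding coarse samples can generate such fractional parts itself and run the given learner. It succeeds with probability at least $2/3-0.01\ge0.65$. ∎

## 4 Upper Bounds

### 4.1 General Sample Complexity Upper Bound

Let $\alpha=\max\{2,(d+1)/2\}$.

**Theorem 2.** *For every $d\ge2$ there is $c_d>0$ such that the following holds. Let $D$ be a field of order $d$, degree $\Delta\ge1$, and strength $\beta\le c_d/\Delta^3$. Then*
$$O\Big(\Big(\frac n{\epsilon^2}\Big)^{\alpha}\log^{3\alpha+d}\Big(\frac{2n}\epsilon\Big)\log\frac1\delta\Big)$$
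*samples suffice to estimate $g(D)$ within $\epsilon$ for all monotone $g$ simultaneously, with probability $1-\delta$. The same bound holds for learning any strongly monotone problem. The hidden constant depends only on $d$, and the learner need not know the hypergraph.*

### 4.2 Proof of Theorem 2

Let $M$ be the least power of two above $C_1\sqrt n\,\epsilon^{-1}\ln^{3/2}(2n/\epsilon)$. Set
$$T=\lceil\ln(Mn)\rceil,\qquad N=\lceil C_2M^{2\alpha}T^d\ln(1/\delta)\rceil,$$
where $C_1,C_2$ are large constants. The learner uses $2N$ samples.

**Normalized Fields.** Let $\lambda$ denote the Laplace distribution, with density $\frac12\exp(-|t|)$, and also its powers. Let $\mathcal P(\gamma)$ consist of the distributions whose $\lambda$-density is proportional to a finite product $\prod_e(1+G_e(x_e))$, where $1\le|e|\le d$ and
$$\sum_{e\ni v}\|G_e\|_\infty^{1/3}\le\gamma\qquad\text{for all }v\in[n].$$
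Hyperedges may repeat.

**Atoms and Tests.** A *grid* on $\mathbb R^S$ is a product of finite partitions of $\mathbb R$ into intervals of positive length. An *atom* of the grid is a product $\prod_{e\subseteq S,\,|e|\le d}a_e(x_e)$ of $\pm1$-valued functions that are constant on cells. We include $e=\emptyset$, so atoms are closed under negation.

For $m\in\{1,2,4,\dots,M\}$, the *level-$m$ grid* cuts each axis at the multiples of $1/m$ in $[-T,T]$. It has at most $4Tm$ intervals per axis. Let $\eta_m=m^d/M^{2\alpha}$.

For nonempty $S$ and $k\ge1$, an *$(S,m,k)$-test* is a set $Z\subseteq\mathbb R^S$ on which a sum of $k$ level-$m$ atoms is at least some threshold. Its tolerance is
$$\mathrm{tol}(Z)=2^{|S|}\Big(\sqrt{k\eta_m\lambda(Z)}+k\eta_m\Big).$$

The main lemma is proved in Sections 4.3–4.5.

**Lemma 5.** *There is $\gamma>0$, depending only on $d$, such that the following hold for all $P,Q\in\mathcal P(\gamma)$.*

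*(a) The marginal of $P$ on $S$ has $\lambda$-density at most $2^{|S|}$.*

*(b) Suppose that $|P(Z)-Q(Z)|\le\mathrm{tol}(Z)$ for all tests, or that $Q$ is the translate of $P$ by $-\mathbf 1/M$. Then $|g(P)-g(Q)|=O(\sqrt n\,T^{3/2}/M)$ for all monotone $g$.*

**Step 1: Normalizing the Marginals.** Let $F_i$ be the $i$-th marginal CDF. Attach an independent uniform $W_i\in[0,1]$ to each observed coordinate $X_i$, and let
$$U_i=F_i(X_i-)+W_i\big(F_i(X_i)-F_i(X_i-)\big).$$
Then $U_i$ is uniform and $X_i=F_i^{-1}(U_i)$ almost surely. The learner can compare $U_i$-values by comparing the pairs $(X_i,W_i)$ lexicographically.

For each level-$M$ cut point $t$, mark the sample of rank $\lceil N\lambda((-\infty,t])\rceil$ in coordinate $i$ among the first $N$ samples. Every level-$M$ interval $I$ has $\lambda(I)\ge1/(6M^2n)\ge1/(6M^4)$. The corresponding gap between marked $U_i$-values has law $\mathrm{Beta}(j,N+1-j)$, where $|j-N\lambda(I)|\le2$.

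Fix a small constant $\zeta>0$. For large $C_2$, Chernoff and union bounds show that all gaps lie in $(1\pm\zeta)\lambda(I)$ with probability at least $1-\delta/2$. Condition on such a first batch.

For the analysis, map $U_i$ increasingly to $V_i\in\mathbb R$, sending the uniform distribution on each gap to $\lambda$ conditioned on the corresponding interval. Then:

- $V_i$ has $\lambda$-density in $[1-\zeta,1+\zeta]$.
- $X_i=\chi_i(V_i)$ for a nondecreasing $\chi_i$ whose values at the cut points are known.
- The learner can identify the level-$M$ interval containing $V_i$ for every new sample.

The law $P$ of $V$ is a field with potentials $\psi_e\circ\chi$. By the observation after Definition 2, its base measures have $\lambda$-densities $1\pm O(\zeta+\Delta\beta)$. Regard these as singleton factors. Translating by $-\mathbf 1/M$ adds singleton factors $1\pm O(1/M)$. For both $P$ and its translate $P^-$, the sum defining $\mathcal P(\gamma)$ is therefore
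$$O\big(\Delta\beta^{1/3}+(\zeta+\Delta\beta)^{1/3}+M^{-1/3}\big).$$
So both lie in $\mathcal P(\gamma)$ when $c_d$ and $\zeta$ are small and $C_1$ is large.

**Step 2: Fitting a Field.** Let $\hat P$ be the empirical law of $V$ on the second batch. The logarithm of the number of $(S,m,k)$-tests is $O(k(|S|+1)^d(Tm)^d)$. Divide failure probability
$$\frac\delta2\,(2n)^{-|S|}\,2^{-k}\,(1+\log_2M)^{-1}$$
equally among these tests. The total over all $(S,m,k)$ is at most $\delta/2$.

For large $C_2$, each test receives at least $2\exp(-N2^{|S|}k\eta_m/8)$. Bernstein's inequality and Lemma 5(a) then give $|P(Z)-\hat P(Z)|\le\mathrm{tol}(Z)/2$ for all tests, with probability at least $1-\delta/2$.

The learner selects any $Q\in\mathcal P(\gamma)$ that satisfies the same inequalities. On this event $P$ qualifies, so $Q$ exists and Lemma 5(b) applies to $P$ and $Q$.

**Step 3: Estimating.** Given a monotone $g$, let $H=g\circ\chi$. Let $\tilde H(v)$ be the value of $H$ after rounding $v$ down to multiples of $1/M$ and truncating to $[-T,T]^n$. The function $\tilde H$ is monotone and known to the learner, who outputs $\tilde H(Q)$.

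Except with probability $2n\exp(-T)\le2/M$, we have $H(V-\mathbf 1/M)\le\tilde H(V)\le H(V)$. Since $H(P)=g(D)$,
$$|\tilde H(Q)-g(D)|\le|\tilde H(Q)-\tilde H(P)|+|H(P)-H(P^-)|+\frac2M .$$
By Lemma 5(b), this is $O(\sqrt n\,T^{3/2}/M)$, which is at most $\epsilon$ for large $C_1$. The claim about learning follows from Lemma 1. ∎

### 4.3 Decay of Cumulants

A *family* $f=(f_S)_{S\subseteq[n]}$ consists of one bounded function on each $\mathbb R^S$, with $f_\emptyset$ a scalar. Families form a commutative algebra under
$$(fg)_S=\sum_{B\subseteq S}f_B\otimes g_{S\setminus B}.$$
Families with zero scalar part are nilpotent. For such a family, $\exp(f)_S$ is the sum of $\bigotimes_Cf_C$ over all partitions of $S$ into blocks $C$. Every family with positive scalar part has a logarithm.

Let $\rho$ be the family of marginal $\lambda$-densities of $P$, with $\rho_\emptyset=1$. Its *cumulants* are $\kappa=\log\rho$. Let $\iota_v$ be the family equal to the constant $1$ at $\{v\}$ and zero elsewhere, and let $\iota=\sum_v\iota_v$. Write $\kappa=\iota+\phi$. Integrating every entry respects products, and $\int\rho_S\,d\lambda=1=\exp(\iota)_S$. Hence
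$$\int\phi_C\,d\lambda=0\qquad\text{for all }C. \tag{3}$$

For a function $f$ on $\mathbb R^S$, let $\|f\|_{\rm at}$ be the least $w$ such that, on every grid, the cellwise $\lambda$-average of $f$ is $w$ times a convex combination of atoms. From the definition, this norm dominates the essential supremum, is submultiplicative under $\otimes$, and does not increase when a coordinate is integrated out.

Moreover, for functions $G_e$ of at most $d$ coordinates each,
$$\Big\|\prod_eG_e\Big\|_{\rm at}\le\prod_e\|G_e\|_\infty. \tag{4}$$
To see this, draw an independent representative from $\lambda$ conditioned on each interval of each axis. Evaluating the product at the representatives gives a grid function whose expectation is the cellwise average. Now normalize each factor and round its table entries independently to $\pm1$, preserving their means. The result is a random atom.

**Lemma 6.** *For every $A\ge1$ there is $\gamma=\gamma(d,A)>0$ such that every $P\in\mathcal P(\gamma)$ satisfies*
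$$\sum_{C\ni v}A^{|C|}\|\phi_C\|_{\rm at}^{1/3}\le1\qquad\text{for all }v.$$

*Proof.* We run the inductive cluster expansion argument [13] inside the algebra of families. The size $|f|=\sum_SA^{|S|}\|f_S\|_{\rm at}^{1/3}$ is subadditive and submultiplicative. If $|f|\le1/2$, the power series give $|(1+f)^{-1}|\le2$ and $|\log(1+f)|\le1$.

A *polymer* $\Gamma$ is a nonempty connected set of hyperedges, with vertex set $V_\Gamma$. Let $F_\Gamma$ be the family whose entry at $S\subseteq V_\Gamma$ is $\prod_{e\in\Gamma}G_e$ with $V_\Gamma\setminus S$ integrated out. Its other entries are zero. Define
$$W_\Gamma=F_\Gamma\prod_{v\in V_\Gamma}(1-\iota_v),\qquad \Xi_U=\sum_{\mathcal C}\prod_{\Gamma\in\mathcal C}W_\Gamma,$$
where $\mathcal C$ ranges over collections of vertex-disjoint polymers inside $U$.

Expand $\prod_e(1+G_e)$, split each term into connected components, and take marginals. Each component contributes $F_\Gamma$. Each uncovered vertex contributes $1+\iota_v=\exp(\iota_v)$, whose inverse is $1-\iota_v$. So $\rho$ is a positive multiple of $\exp(\iota)\,\Xi_{[n]}$, and $\phi$ agrees with $\log\Xi_{[n]}$ on nonempty sets.

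Let $y_e=(2(1+A)^2)^d\|G_e\|_\infty^{1/3}$. By (4), $2^{|V_\Gamma|}|W_\Gamma|\le\prod_{e\in\Gamma}y_e$. Choose $\gamma$ so that $\sum_{e\ni v}y_e\le2^{-d}\ln2$ for all $v$. We claim that
$$\sum_{\Gamma:\,v\in V_\Gamma}2^{|V_\Gamma|}|W_\Gamma|\le1. \tag{5}$$

Let $t_j$ be the maximum over $v$ of one plus the total $y$-weight of polymers through $v$ with at most $j$ hyperedges. Such a polymer consists of its hyperedges through $v$ and smaller vertex-disjoint polymers attached at their vertices. Starting from $t_0=1$, induction gives
$$t_j\le\max_v\prod_{e\ni v}(1+y_et_{j-1}^d)\le2,$$
which proves (5).

Next we show by induction on $|U|$ that for each $v\in U$, $\Xi_U=(1+f)\,\Xi_{U\setminus v}$ for some $f$ with $|f|\le1/2$. We have
$$\Xi_U=\Xi_{U\setminus v}+\sum_{\Gamma:\,v\in V_\Gamma\subseteq U}W_\Gamma\,\Xi_{U\setminus V_\Gamma}.$$
By induction, $\Xi_{U\setminus V_\Gamma}$ is $\Xi_{U\setminus v}$ times $|V_\Gamma|-1$ inverses, each of size at most $2$. So (5) completes the step.

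Finally take $U=[n]$. The family $\log\Xi_{[n]\setminus v}$ vanishes on sets containing $v$. On these sets $\phi$ therefore equals $\log(1+f)$, which has size at most one. ∎

In particular $\sum_{C\ni v}\|\kappa_C\|_\infty\le2$. Removing the block containing $v$ from a partition and using induction gives
$$\|\exp(\pm\kappa)_S\|_\infty\le2^{|S|}. \tag{6}$$
This proves Lemma 5(a).

### 4.4 From Local Errors to Global Error

Fix $A\ge12$, to be chosen later, and $P,Q\in\mathcal P(\gamma(d,A))$. Primes denote the objects associated with $Q$. Put
$$\xi=\phi-\phi',\qquad u_C=\|\phi_C\|_{\rm at}^{1/3}+\|\phi'_C\|_{\rm at}^{1/3}+\frac{\mathbf 1[|C|=1]}A .$$
By Lemma 6,
$$\|\xi_C\|_{\rm at}\le u_C^3,\qquad\sum_{C\ni v}A^{|C|}u_C\le3,\qquad\sum_{C\ni v}2^{|C|}u_C\le\frac12. \tag{7}$$
For $g$ on $\mathbb R^C$, let $\mathrm{sd}(g)$ be its standard deviation under $\lambda$, and let $\mathrm{sd}^+(g)=\mathrm{sd}(g)+n^{-1/2}$.

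**Lemma 7.** *Suppose that for every nonempty $C$ and every monotone $g$ on $\mathbb R^C$,*
$$\Big|\int\xi_C\,g\,d\lambda\Big|\le\theta A^{|C|/2}u_C^{3/2}\,\mathrm{sd}^+(g).$$
*Then $|h(P)-h(Q)|\le\theta\sqrt{3n}$ for every monotone $h$ on $\mathbb R^n$.*

*Proof.* First, if $f_\emptyset=0$ and $|f_C|\le2u_C$ for all $C$, then $R=\exp(\iota+f)$ has positive entries. Indeed, induction on $|S|$ and (7) give, for $v\in S$,
$$R_S=R_{S\setminus v}+\sum_{C:\,v\in C\subseteq S}f_CR_{S\setminus C}\ge R_{S\setminus v}\Big(1-\sum_{C\ni v}2u_C2^{|C|-1}\Big)\ge\frac12R_{S\setminus v}.$$

For $t\in[0,1]$, let $\phi^t=t\phi+(1-t)\phi'$ and $R^t=\exp(\iota+\phi^t)$. By positivity and (3), every $R^t_S$ is a probability density. Since $\frac d{dt}R^t=\xi R^t$,
$$h(P)-h(Q)=\int_0^1\sum_C\int\xi_C\,g^t_C\,d\lambda\,dt,\qquad g^t_C(x_C)=\int h(x_C,\cdot)\,R^t_{[n]\setminus C}\,d\lambda. \tag{8}$$
Each $g^t_C$ is monotone, because the averaging distribution does not depend on $x_C$.

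To bound the variances of these functions together, draw independent points $X_C\sim\lambda$ in $\mathbb R^C$, one for each nonempty $C$. Regard densities as measures, and add $u_C(\delta_{X_C}-\lambda)$ to $\phi^t_C$, where $\delta_{X_C}$ is a point mass.

The perturbed exponential is the product of $\exp(\iota+\phi^t-u)$ and the exponential of the point masses. Both factors are nonnegative. Every perturbation has total mass zero, so the entry at $[n]$ is a random probability measure. Let $Y\in[0,1]$ be the integral of $h$ against it.

The perturbations are independent and have mean zero, and each appears at most once in any partition. Therefore
$$\mathbb E[Y\mid X_C]-\mathbb EY=u_C\Big(g^t_C(X_C)-\int g^t_C\,d\lambda\Big).$$
These are projections of $Y$ onto orthogonal subspaces, so
$$\sum_Cu_C^2\,\mathrm{sd}(g_C^t)^2\le\operatorname{Var}Y\le\frac14.$$
Also $\sum_Cu_C^2\le n/4$ by (7). Hence $\sum_Cu_C^2\,\mathrm{sd}^+(g^t_C)^2\le1$. By Cauchy–Schwarz, the absolute value of (8) is at most $\theta(\sum_CA^{|C|}u_C)^{1/2}\le\theta\sqrt{3n}$. ∎

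### 4.5 Estimating One Cumulant: Proof of Lemma 5(b)

Fix $C$ with $|C|=c\ge1$ and a monotone $g$ on $\mathbb R^C$. Below, $K$ denotes constants that depend only on $d$. In particular, they do not depend on $A$. Let $\Pi_m$ average over level-$m$ cells, and let $\Pi_{1/2}$ take the overall mean.

**Lemma 8.** *For $p\in\{1,4/3\}$ and every level $m$,*
$$\int\big(g(x+\mathbf 1/m)-g(x-\mathbf 1/m)\big)^p\,d\lambda\le\frac{2\exp(c)}m\,\mathrm{sd}(g)^p, \tag{9}$$
$$\|g-\Pi_mg\|_p\le K^cm^{-1/p}\,\mathrm{sd}^+(g). \tag{10}$$

*Proof.* Let $\bar g=\int g\,d\lambda$ and $G=\operatorname{sign}(g-\bar g)|g-\bar g|^p$. By monotonicity, the integrand in (9) is at most $2(G(x+\mathbf 1/m)-G(x-\mathbf 1/m))$. Either translation changes the Laplace density by a factor between $\exp(-c/m)$ and $\exp(c/m)$. The integral is thus at most $4\sinh(c/m)\|g-\bar g\|_p^p$, which gives (9).

On bounded cells, $g(x)$ and $\Pi_mg(x)$ both lie between $g(x-\mathbf 1/m)$ and $g(x+\mathbf 1/m)$. The unbounded cells have total mass at most $c/(Mn)$. Adding the two contributions gives (10). ∎

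**Lemma 9.** *If $|P(Z)-Q(Z)|\le\mathrm{tol}(Z)$ for all tests, then $\|\Pi_m\xi_C\|_4\le K^c\,T^{1/2}u_C^{3/2}\eta_m^{1/4}$.*

*Proof.* We first transfer the assumption from marginals to cumulants. Fix $v\in C$, and let $\partial f$ keep only the entries of $f$ at sets containing $v$. This operation satisfies the product rule, so $\partial\rho=(\partial\kappa)\rho$. Subtracting the same identity for $Q$ gives
$$\partial\xi=\big(\partial(\rho-\rho')-(\partial\kappa')(\rho-\rho')\big)\exp(-\kappa).$$
By (6), it follows that
$$\xi_C=\sum_{\emptyset\ne S\subseteq C}(\rho_S-\rho'_S)\otimes b_S,$$
where $b_S$ is a function on $\mathbb R^{C\setminus S}$ bounded by $3\cdot2^c$.

Fixing the coordinates in $C\setminus S$ turns a $(C,m,k)$-test $Z$ into an $(S,m,k)$-test. Integrating over these coordinates and using concavity of the square root, we obtain
$$\Big|\int_Z\xi_C\,d\lambda\Big|\le K^c\Big(\sqrt{k\eta_m\lambda(Z)}+k\eta_m\Big). \tag{11}$$

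Let $f=\Pi_m\xi_C$ and $w=u_C^3\le1$. We may assume $w>0$. By (7), $f/w$ is the mean of a random atom. Fix $0<a\le w$, and let $\tilde f$ be $w$ times the average of $k$ independent copies of this atom. There are at most $(4TM)^c$ cells. By Hoeffding's inequality and a union bound, for some $k\le KcT(w/a)^2$ there is an outcome with $\|f-\tilde f\|_\infty\le a/4$.

The test $Z=\{\tilde f\ge3a/4\}$ contains $\{f\ge a\}$, and $f\ge a/2$ on $Z$. Since $Z$ is a union of cells, the left side of (11) is at least $a\lambda(Z)/2$. Solving gives $\lambda(Z)\le K^ck\eta_m/a^2$. The same argument applies to $-f$, so
$$\lambda(|f|\ge a)\le K^c\,Tw^2\eta_m/a^4 .$$

Finally, $\|f\|_4^4=\int_0^w4a^3\lambda(|f|\ge a)\,da$. The range $a\le w\eta_m^{1/4}$ contributes at most $w^4\eta_m$. The rest contributes at most $K^cTw^2\eta_m\ln(1/\eta_m)$. Since $\ln(1/\eta_m)\le2\alpha T$, the lemma follows. ∎

*Proof of Lemma 5(b).* Suppose first that $P$ and $Q$ agree on all tests within tolerance. Since $\int\xi_C\,d\lambda=0$,
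$$\int\xi_Cg\,d\lambda=\sum_m\int(\Pi_m\xi_C)(g-\Pi_{m/2}g)\,d\lambda+\int\xi_C(g-\Pi_Mg)\,d\lambda .$$
Inequality (10) also holds trivially at level $1/2$. By Hölder's inequality and Lemmas 8 and 9, the term at level $m$ has absolute value at most
$$K^c\,T^{1/2}u_C^{3/2}\Big(\frac{m^{d-3}}{M^{2\alpha}}\Big)^{1/4}\mathrm{sd}^+(g).$$
The fourth root is at most $1/M$, because $1\le m\le M$ and $2\alpha=\max\{4,d+1\}$.

By (10) with $p=1$, the last integral is at most $K^cu_C^3\,\mathrm{sd}^+(g)/M$ in absolute value. There are $O(T)$ levels, so
$$\Big|\int\xi_Cg\,d\lambda\Big|\le K^c\,\frac{T^{3/2}}M\,u_C^{3/2}\,\mathrm{sd}^+(g).$$
Now fix $A=\max\{12,K^2\}$ and $\gamma=\gamma(d,A)$. Lemma 7 applies with $\theta=T^{3/2}/M$.

Suppose instead that $Q$ is the translate of $P$. Then each measure $\kappa'_C\,d\lambda$ is the translate of $\kappa_C\,d\lambda$. By (9),
$$\Big|\int\xi_Cg\,d\lambda\Big|=\Big|\int\kappa_C(x)\big(g(x)-g(x-\mathbf 1/M)\big)\,d\lambda\Big|\le\|\kappa_C\|_\infty\frac{2\exp(c)}M\,\mathrm{sd}(g).$$
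The definition of $u_C$ gives $\|\kappa_C\|_\infty\le2(Au_C)^{3/2}$, including for singletons. Since $\exp(c)\le A^{c/2}$, Lemma 7 applies with $\theta=4A^{3/2}/M$. ∎

### 4.6 Applications

Fix the order, the degree, and a positive strength small enough for Theorem 2. Let $\epsilon\le1/100$, and let $n$ be sufficiently large.

**Higher-order Fields.** For $d\ge3$ and $\Delta\ge2$, Theorem 1 with $r=1$ matches Theorem 2. The worst-case sample complexity is $\tilde\Theta((n/\epsilon^2)^{(d+1)/2})$.

**Pairwise Fields.** For $d=2$ and $r=2\Delta-2$, the gadgets are trees of degree $\Delta$, and Theorem 1 gives exponent $2-1/(2\Delta-1)$. So $2$ is the smallest exponent valid for all constant degrees.

**Markov Chains.** Placing the leaf of an $(\ell+1,1)$-gadget just before its core makes both hyperedges intervals. By Section 2.2, chains with memory $\ell\ge2$ have worst-case sample complexity $\tilde\Theta((n/\epsilon^2)^{1+\ell/2})$.

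The $(2,2)$-gadget is a path, so memory one has exponent at least $5/3$. The formula $1+\ell/2$ is thus correct for $\ell=0$ by [1] and for every $\ell\ge2$, but fails for $\ell=1$.

## 5 Future Directions and Other Related Works

**Memory One.** We do not determine the exponent for pairwise fields of a fixed degree. For ordinary weakly dependent Markov chains it lies in $[5/3,2]$.

**Other Interaction Strengths.** Theorem 2 needs weak interactions for its cluster expansion, and we do not know whether its exponents hold at every constant strength. In the other direction, Theorem 1 with $(d,r)=(2,1)$ is already superlinear in $n/\epsilon^2$ once $\beta\gg(\epsilon^2/n)^{1/4}$.

**Computation.** Our estimator searches over all normalized fields. An efficient counterpart of the product empirical distribution of [1] would be valuable. It might also allow the pricing and semi-bandit results built on [1], such as [14, 15, 16], to be studied under dependence.

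**Related Techniques.** Antichains are a standard source of lower bounds in isotonic regression [17], and quantile grids are used for product distributions in [18]. The factor $\sqrt n$ in Lemma 7 parallels the total influence bound for monotone Boolean functions [19]. Step 2 is a minimum-distance estimator in the style of Yatracos [20]. The sampling of atoms in Lemma 9 is Maurey's method [21].
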